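# The maximum-margin bias of Dai–Yuan-type and truncated Dai–Liao-type conjugate gradient training on separable data

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine which classifier is selected by two classes of conjugate gradient (CG) methods with arbitrary Wolfe steps. The setting is binary classification with the exponential, logistic or sigmoid squared-error loss. Class A contains every rule with $0\le\beta_k\le\beta_k^{DY}$. For semialgebraic homogeneous networks of any depth with locally Lipschitz gradients, once the total loss is below that of a single sample on the decision boundary, every class A method drives the loss to zero linearly and converges in direction to a Karush–Kuhn–Tucker (KKT) point of the maximum-margin problem. No restart, step-size bound or lower bound on the normalized margin is assumed. Class B contains the hybrid Dai–Liao method hDL$^+$, truncated at zero, under strong Wolfe steps. The same conclusion holds for this class when the starting point has positive normalized margin and a norm that is large enough for that margin. For linear classifiers on separable data, both classes converge in direction to the hard-margin support vector machine from every starting point (of loss at most $4/9$ for the squared error). In contrast, with the exponential loss, the Hestenes–Stiefel method can converge to a classifier with an arbitrarily small fraction of the optimal margin.

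**Keywords:** conjugate gradient method; Dai–Liao method; Wolfe line search; neural networks; implicit bias; maximum margin

**Mathematics Subject Classification:** 65K05, 90C30, 68T07

## 1. Introduction

Diagnostic classifiers are often fitted to small data sets, for which full-batch CG methods are practical. Mehamdia et al. [19] recently proposed the hybrid Dai–Liao method hDL$^+$ for this purpose. On a breast cancer data set they report an accuracy of 98.24%, against 95.78% for the Hestenes–Stiefel (HS) method. Earlier, Caruana et al. [6] observed that CG training can generalize worse than backpropagation. Both studies suggest that the optimizer influences which classifier is learned.

The usual convergence theory cannot address this question. It gives $\liminf\|\nabla f(x_k)\|=0$, typically for a bounded level set. Once a network separates its training data, the level set is unbounded, and the loss and its gradient can be sent to zero by rescaling any separating classifier, however poor. What matters is the limiting direction of the weights, known as the implicit bias of the method.

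For linear classifiers, Soudry et al. [22] proved that gradient descent converges in direction to the hard-margin support vector machine (SVM). Wu et al. [26] allowed large constant steps, while Wang et al. [25] and Ji et al. [16] treated momentum with prescribed coefficients. Telgarsky [24] bounded the margins obtained by boosting under a Wolfe search.

For homogeneous networks, Lyu and Li [18] showed that, after separation, the limit directions of gradient flow and of gradient descent with restricted steps are KKT directions of the margin problem. Ji and Telgarsky [17] proved that the direction of the flow converges for definable networks, and Cai et al. [5] extended the theory to nearly homogeneous networks. Schechtman and Schreuder [21] treated constant-step subgradient methods, assuming that the normalized margin stays away from zero. Gronich and Vardi [14] treated momentum in continuous time, assuming that the direction converges to a point of positive margin.

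These results do not cover nonlinear CG. Its step sizes and momentum coefficients are chosen from the trajectory and have no a priori bounds, and the Wolfe conditions are too weak for the margin monotonicity argument of [18]. We consider two classes of methods, A and B, defined in Section 4, and losses $\ell$ satisfying Assumption 1 below. We prove the following.

1. **Deep homogeneous networks (Theorem 5.3, the main result).** Suppose that the network is semialgebraic and has a locally Lipschitz gradient. If the loss is below $\ell(0)$ at one iterate, every class A method converges linearly in loss and converges in direction to a KKT point. Class B has the same behavior when started far enough out in a direction of positive margin.
2. **Networks with a linear output layer (Theorem 5.2).** These include the sigmoid network of [19]. Below the same threshold, class A drives the loss to zero. If the hidden features converge to a separable configuration, the output weights converge in direction to its SVM.
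3. **Linear classifiers (Theorem 5.1).** On separable data, both classes converge in direction to the SVM.
4. **Failure of HS (Theorem 6.1).** For the exponential loss, there are two samples and a strong Wolfe search for which the limit direction of HS is almost orthogonal to the SVM, while the unmodified hDL$^+$ method finds the SVM.

To our knowledge these are the first such results for the classical nonlinear CG methods, and the first one is new even for steepest descent with Wolfe steps. Its main new ingredient is a Lipschitz vector field that prevents the normalized margin from collapsing. We construct it by combining curve selection with a theorem of Fefferman and Shvartsman [11].

Section 2 describes the training problem and Section 3 recalls the CG formulas. Section 4 defines the two classes. Convergence is proved in Section 5, the HS example is given in Section 6, and Section 7 concludes.

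## 2. Neural network training and the margin

### 2.1. Training formulation

Let $x\in\mathbb R^N$ collect the weights. For $i=1,\dots,n$, let $z_i(x)$ be the output on sample $i$, taken before the final sigmoid and multiplied by the label $\pm1$. Throughout, $\nabla z_i$ is locally Lipschitz on $\mathbb R^N$. Put

$$f(x)=\sum_{i=1}^n\ell(z_i(x)),\qquad m(x)=\min_i z_i(x).$$

**Assumption 1.** *The loss $\ell$ is positive, strictly decreasing and $C^2$. There are $z_*\le0$ and $b_2\ge b_1>0$ such that $f(x_0)\le\ell(z_*)$ and*

$$b_1\ell\le-\ell'\le b_2\ell,\qquad 0\le\ell''\le b_2\ell\qquad\text{on }[z_*,\infty).$$

This assumption is in force throughout. It holds for every $x_0$ when $\ell(z)=e^{-z}$ or $\ell(z)=\log(1+e^{-z})$. The squared error of a sigmoid output with targets $0$ and $1$, used in [19], is $\ell=p^2$ with $p=(1+e^z)^{-1}$. Here $\ell'=-2p^2(1-p)$ and $\ell''=2p^2(1-p)(2-3p)$, so the assumption holds when $f(x_0)\le4/9$. For this loss $\ell(0)=1/4$.

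### 2.2. Network architectures

We use three models.

- **(L)** $z_i(x)=h_i^Tx$, where the data are separable: $0\notin\operatorname{conv}\{h_i\}$.
- **(O)** $x=(a,\theta)$ and $z_i(x)=a^Th_i(\theta)$. This covers every smooth network with a linear output layer, with biases allowed.
- **(H)** The $z_i$ are semialgebraic and positively homogeneous of a common degree $L\ge1$. Examples are bias-free networks of any depth with activation $z$, $z^2$ or $\max\{z,0\}^2$.

### 2.3. The margin

In model (H), the normalized margin of $x$ is $m(x)/\|x\|^L$. On separable data, maximizing it is equivalent to

$$\min\tfrac12\|x\|^2\quad\text{subject to}\quad z_i(x)\ge1,\quad i=1,\dots,n.\tag{P}$$

For separable vectors $h_i$, write the point of least norm in their convex hull as $\gamma\bar u$, with $\gamma>0$ and $\|\bar u\|=1$. Then $h_i^T\bar u\ge\gamma$ for all $i$. The vector $\bar u$ is the SVM direction and $\gamma$ is the optimal margin.

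## 3. Conjugate gradient methods

Write $f_k=f(x_k)$, $m_k=m(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. A CG method iterates

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k,\qquad d_0=-g_0.\tag{3.1}$$

Set $P_k=-g_k^Td_k$ and $r_k=-g_{k+1}^Td_k/P_k$, so that

$$d_k^Ty_k=(1-r_k)P_k,\qquad P_{k+1}=\|g_{k+1}\|^2+r_k\beta_kP_k.\tag{3.2}$$

For fixed $0<\delta<\sigma<1$, the Wolfe conditions on $\alpha_k>0$ are

$$f_{k+1}\le f_k-\delta\alpha_kP_k,\qquad r_k\le\sigma.\tag{3.3}$$

The strong Wolfe conditions also require $r_k\ge-\sigma$. The Fletcher–Reeves, Dai–Yuan [8] and HS parameters are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad\beta_k^{DY}=\frac{\|g_{k+1}\|^2}{d_k^Ty_k},\qquad\beta_k^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.$$

To state the rule of [19], let $\psi_k$ be the angle between $g_k$ and $g_{k+1}$, and let $\kappa_k=\cos\psi_k\,|\cos\psi_k|$. For $\mu_0\ge0$ and $\varsigma\ge1$, put

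$$N_k=\max\{\|g_k\|^2,d_k^Ty_k\}+\mu_0|g_{k+1}^Td_k|,\qquad
\beta_k^*=\frac{(1-|r_k|)(1-\max\{\kappa_k,0\})}{1-\varsigma\min\{\kappa_k,0\}}\,\frac{\|g_{k+1}\|^2}{N_k}.$$

Then

$$\beta_k^{hDL^+}=\begin{cases}\beta_k^*-t\,g_{k+1}^Ts_k/N_k,&\text{if }r_k\ge0\text{ or }d_k^Ty_k\le\|g_k\|^2,\\[2pt]
\max\{\beta_k^{HS},0\}-t\,g_{k+1}^Ts_k/d_k^Ty_k,&\text{otherwise.}\end{cases}\tag{3.4}$$

We take $t=\varpi\|y_k\|^2/s_k^Ty_k$ with a fixed $\varpi>1/4$. This form is due to Hager and Zhang [15] and Dai and Kou [7], and it is used in the experiments of [19].

## 4. The two classes of algorithms

### 4.1. Definition and examples

A *run* is a sequence (3.1) with $P_k>0$ and with any steps satisfying (3.3). The gradient never vanishes in the situations considered below, so runs are infinite. Fix $A\ge1$.

**Class A.** There are numbers $Q_k\in[P_k,AP_k]$ such that $0\le\beta_k\le Q_{k+1}/Q_k$ for all $k$.

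**Class B.** For all $k$,

$$P_{k+1}\ge\|g_{k+1}\|^2/A,\qquad 0\le\beta_kP_k\le A\|y_k\|\big(\|g_{k+1}\|+\|y_k\|\big).\tag{4.1}$$

This division follows Gilbert and Nocedal [13]. The last inequality is a scale-invariant version of their Property (∗).

**Proposition 4.1.** *For a suitable $A$, the following hold.*

(i) *Class A contains every rule with $0\le\beta_k\le\beta_k^{DY}$. Under strong Wolfe steps it contains $\beta_k^*$ and, if $\sigma<1/2$, every rule with $0\le\beta_k\le\beta_k^{FR}$.*

(ii) *Under strong Wolfe steps, class B contains $\max\{\beta_k^{hDL^+},0\}$. It contains hDL$^+$ itself if $r_k\ge0$ for all $k$. It contains $\max\{\beta_k^{HS},0\}$ whenever the sufficient descent inequality in (4.1) holds.*

*Proof.* (i) By (3.2), $\beta_k\le\beta_k^{DY}$ is equivalent to $\beta_kP_k\le P_{k+1}$. This gives descent, and we may take $Q_k=P_k$. Also $0\le\beta_k^*\le\beta_k^{DY}$. In the FR case, Al-Baali's induction [1] on (3.2) gives

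$$\frac{1-2\sigma}{1-\sigma}\le\frac{P_k}{\|g_k\|^2}\le\frac1{1-\sigma},$$

and we take $Q_k=\|g_k\|^2/(1-\sigma)$.

(ii) We have $(1-\max\{\kappa_k,0\})\|g_{k+1}\|^2\le\|y_k\|^2$, since the left side is the squared distance from $g_{k+1}$ to the ray through $g_k$. Moreover $|t\,g_{k+1}^Ts_k|\le\varpi\sigma\|y_k\|^2/(1-\sigma)$, and both denominators in (3.4) are at least $(1-\sigma)P_k$. This proves the upper bound in (4.1) for all three rules.

Sufficient descent for the truncated hDL$^+$ rule follows as in [19, Theorem 4.1]. If $r_k\ge0$ or $\beta_k=0$, then $P_{k+1}\ge\|g_{k+1}\|^2$. Otherwise, in the first branch of (3.4), $\beta_k\le\beta_k^{FR}$ and $-r_kP_k\le\|g_k\|^2-P_k$. Hence $P_{k+1}/\|g_{k+1}\|^2\ge P_k/\|g_k\|^2$. In the second branch, with $r'=r_k/(1-r_k)$,

$$P_{k+1}=\|g_{k+1}\|^2+r'g_{k+1}^Ty_k+\varpi r'^2\|y_k\|^2\ge\Big(1-\frac1{4\varpi}\Big)\|g_{k+1}\|^2.$$

Finally, the truncation is inactive when $r_k\ge0$. □

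In particular, class A contains steepest descent, the HS–DY hybrid of [9], and hDL$^+$ clipped to $[0,\beta_k^{DY}]$.

Except in Theorem 5.3(ii), the convergence proofs use only that $d_0$ is a descent direction. Any iterate may therefore play the role of $x_0$.

### 4.2. The normalized iteration

The letters $c,C$ denote positive constants independent of $k$. Define

$$q_{k,i}=\frac{-\ell'(z_i(x_k))}{f_k},\qquad v_k=-\frac{g_k}{f_k}=\sum_iq_{k,i}\nabla z_i(x_k),\qquad\xi_{k,i}=z_i(x_k)-m_k,$$

$$D_k=\frac{f_kd_k}{P_k},\quad t_k=\frac{\alpha_kP_k}{f_k},\quad\lambda_k=\frac{f_k^2}{P_k},\quad\omega_k=\frac{\beta_kP_kf_{k+1}}{P_{k+1}f_k},\quad\varphi_k=1+\log\frac{f_0}{f_k}.$$

Then

$$x_{k+1}=x_k+t_kD_k,\qquad D_{k+1}=\lambda_{k+1}v_{k+1}+\omega_kD_k,\qquad v_k^TD_k=1.\tag{4.2}$$

Write $|q_k|=\sum_iq_{k,i}$.

**Lemma 4.2.** *Every run satisfies*

$$\|D_{k+1}\|^2\le\omega_k^2\|D_k\|^2+2\lambda_{k+1},\tag{4.3}$$

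$$\delta t_k\le1-f_{k+1}/f_k\le\min\{1,\varphi_{k+1}-\varphi_k\},\tag{4.4}$$

$$b_1\le|q_k|\le b_2,\qquad q_{k,i}\le b_2e^{-b_1\xi_{k,i}},\qquad\sum_iq_{k,i}\xi_{k,i}\le\frac{nb_2}{b_1},\tag{4.5}$$

$$\frac{\varphi_k-\varphi_j}{b_2}-\frac{\log n}{b_1}\le m_k-m_j\le\frac{\varphi_k-\varphi_j+\log n}{b_1}\qquad(j\le k).\tag{4.6}$$

*If all $\nabla z_i$ are bounded by $M_1$ and are $M_2$-Lipschitz on $[x_k,x_{k+1}]$, then*

$$t_k(M_1^2+M_2)\|D_k\|^2\ge c.\tag{4.7}$$

*Proof.* Squaring $D_{k+1}-\lambda_{k+1}v_{k+1}=\omega_kD_k$, as in [8], gives (4.3). Inequality (4.4) follows from (3.3).

Since $f_k\le f_0$, all $z_i(x_k)$ lie in $[z_*,\infty)$, where $-(\log\ell)'\in[b_1,b_2]$. Together with $\ell(m_k)\le f_k\le n\ell(m_k)$, this gives (4.5) and (4.6).

Between $z_i(x_k)$ and $z_i(x_{k+1})$ we have $0\le\ell''\le b_2f_k$. Thus $\|y_k\|\le Cf_k(M_1^2+M_2)t_k\|D_k\|$. The curvature condition reads $y_k^TD_k\ge(1-\sigma)f_k$, and (4.7) follows. □

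We next remove the momentum, using a variable-coefficient version of a device from heavy-ball analysis [12]. For a horizon $K\le\infty$ and $k<K$, set

$$\Gamma_k=\sum_{k\le j<K}t_j\,\omega_k\cdots\omega_{j-1},\qquad X_{k+1}=x_k+\Gamma_kD_k,$$

whenever the sums are finite. Empty products equal $1$. Since $\Gamma_{k-1}=t_{k-1}+\omega_{k-1}\Gamma_k$, we obtain from (4.2)

$$X_{k+1}=X_k+\Gamma_k\lambda_kv_k\qquad(1\le k<K).\tag{4.8}$$

In both classes $\omega_k\ge0$. Hence $\Gamma_k\ge t_k>0$, and $x_{k+1}$ lies on the segment $[x_k,X_{k+1}]$. In class A, telescoping and (4.4) give

$$\omega_k\cdots\omega_{j-1}\le Af_j/f_k,\qquad\Gamma_k\le A/\delta.\tag{4.9}$$

## 5. Global convergence

### 5.1. Bounds on the search directions

**Lemma 5.1.** *Consider a class A run. Suppose that there are $c_0>0$, $\Lambda\ge0$ and vectors $V_k$ such that, for all large $k$,*

$$v_k^TV_k\ge c_0\varphi_k,\qquad(V_{k+1}-V_k)^Ts_k\ge-\Lambda\|s_k\|^2.$$

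*If $\Lambda=0$ or $\varphi_k\to\infty$, then for all large $k$*

$$\|D_k\|\le\frac{2A}{c_0}\frac{\|V_k\|}{\varphi_k}+C\sqrt{f_k}.\tag{5.1}$$

*When $\Lambda=0$, the statement also holds with $\varphi_k$ replaced by $1$ throughout.*

*Proof.* Let $A_k=Q_k/P_k\in[1,A]$ and $\chi=f_{k+1}/f_k$, so that $\omega_k\le\chi A_{k+1}/A_k$. Define

$$W_k=\frac{\varphi_k\|D_k\|^2}{A_k}-\frac2{c_0}D_k^TV_k.$$

By (4.2),

$$D_{k+1}^TV_{k+1}\ge c_0\lambda_{k+1}\varphi_{k+1}+\omega_k\big(D_k^TV_k-\Lambda t_k\|D_k\|^2\big).$$

Combining this with (4.3) eliminates $\lambda_{k+1}$:

$$W_{k+1}\le\omega_k\Big[\Big(\chi\varphi_{k+1}+\frac{2A\Lambda t_k}{c_0}\Big)\frac{\|D_k\|^2}{A_k}-\frac2{c_0}D_k^TV_k\Big].$$

Now $\chi\varphi_{k+1}\le\chi\varphi_k+1-\chi$ and $t_k\le(1-\chi)/\delta$. Hence $W_{k+1}\le\omega_kW_k$ as soon as $\varphi_k\ge1+2A\Lambda/(c_0\delta)$, which holds for all large $k$. By (4.9), $W_k\le Cf_k$. Solving this quadratic inequality for $\|D_k\|$ gives (5.1). The last assertion follows from the same computation, using only $\chi\le1$. □

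For deep networks we need a field $V$ that is much shorter than $x$ but increases the margin at a comparable rate. Its construction uses the following result.

**Lemma 5.2** (Fefferman and Shvartsman [11, Theorem 1.1]). *Let $F$ assign a nonempty compact convex subset of $\mathbb R^N$ to each point of a metric space. If the restriction of $F$ to every set of at most $2^N$ points has a $\Lambda$-Lipschitz selection, then $F$ has a $C_N\Lambda$-Lipschitz selection, where $C_N$ depends only on $N$.*

**Lemma 5.3.** *In model (H), for every $\varepsilon>0$ there are $\mu>0$ and a Lipschitz map $V$ from $\{x:0<m(x)\le\mu\|x\|^L\}$ to $\mathbb R^N$ such that*

$$\|V(x)\|\le\varepsilon\|x\|,\qquad\nabla z_i(x)^TV(x)\ge2m(x)-z_i(x)\quad(i=1,\dots,n).$$

*Proof.* Let $\Omega_\mu=\{w:\|w\|=1,\ 0<m(w)\le\mu\}$, and consider the compact convex sets

$$F(w)=\{u:\|u\|\le\varepsilon,\ \nabla z_i(w)^Tu\ge2m(w)-z_i(w)\text{ for all }i\}.$$

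Call a tuple $(\mu,w_1,\dots,w_{2^N})$ with $w_j\in\Omega_\mu$ *bad* if there are no $u_j\in F(w_j)$ satisfying $\|u_j-u_l\|\le\|w_j-w_l\|/\mu$ for all $j,l$. The bad tuples form a semialgebraic set by the Tarski–Seidenberg theorem.

Suppose that bad tuples exist with arbitrarily small $\mu$. By compactness and the curve selection lemma [3], there is a semialgebraic curve $(\mu(\tau),w_1(\tau),\dots,w_{2^N}(\tau))$ of bad tuples with $\mu(\tau)\to0$ as $\tau\downarrow0$.

A bounded semialgebraic germ $h(\tau)$ has a Puiseux expansion. Therefore $\tau h'\to0$. If $h\not\equiv0$, then $\tau h'/h$ has a finite limit, and this limit is positive when $h\to0$.

Put $u_j=M\tau w_j'(\tau)$, where $M$ is a large constant. Then $u_j\to0$. Applying the preceding facts to each coordinate of $w_j-w_l$ gives $\|u_j-u_l\|\le C\|w_j-w_l\|$ for small $\tau$. Moreover,

$$\nabla z_i(w_j)^Tu_j=M\tau\,\frac{d}{d\tau}z_i(w_j(\tau)).$$

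If $z_i(w_j)\to0$, then for large $M$ and small $\tau$ this is at least $z_i(w_j)\ge2m(w_j)-z_i(w_j)$. Otherwise it tends to zero, while $2m(w_j)-z_i(w_j)$ has a negative limit. Thus $u_j\in F(w_j)$ for small $\tau$. Since $1/\mu(\tau)\to\infty$, the tuple is not bad for small $\tau$, a contradiction.

Hence some $\mu>0$ admits no bad tuple. In particular, $F$ has nonempty values on $\Omega_\mu$, and Lemma 5.2 gives a Lipschitz selection $V_0$ there. Set $V(x)=\|x\|V_0(x/\|x\|)$. This map is Lipschitz because $V_0$ is bounded and Lipschitz. The required inequalities follow by homogeneity. □

In class B there is no estimate like (4.9), and we show by a different argument that old directions are forgotten. In model (L), put $L=1$ and call every index *admissible*. In model (H), given $\mu,H,R>0$, call $k$ *admissible* if

$$m_k\ge\mu\|x_k\|^L,\qquad\|x_k\|\ge R,\qquad\|D_k\|\le H\|x_k\|^{1-L}.$$

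**Lemma 5.4.** *Fix the model, the constants in Assumption 1, and $A,\delta,\sigma,\mu$. There are $C_1$ and an integer $l$ with the following property. For every $H$ and all sufficiently large $R$, each admissible index $k$ of a class B run satisfies*

$$\omega_k\le C_1,\qquad\|x_{k+1}\|^{L-1}\|D_{k+1}\|\le C_1+\omega_k\|x_k\|^{L-1}\|D_k\|,\tag{5.2}$$

*and the product of the $\omega_k$ over any $l$ consecutive admissible indices is at most $1/2$.*

*Proof.* In this proof, constants are independent of $H$ and of the run, provided that $R$ is large. The symbol $o(1)$ denotes errors that vanish in model (L) and that, in model (H), tend to zero uniformly as $R\to\infty$ for fixed $H$.

*Step 1: one iteration.* Put $\Delta_k=m_{k+1}-m_k$ and

$$(G_k)_{ij}=\frac{\nabla z_i(x_k)^T\nabla z_j(x_k)}{\|x_k\|^{2L-2}},\qquad\zeta_{k,i}=\nabla z_i(x_k)^TD_k,\qquad\nu_k=\lambda_{k+1}\|x_{k+1}\|^{2L-2}.$$

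Let $k$ be admissible. In model (H), $\|s_k\|\le H\|x_k\|^{1-L}/\delta$, so each $\nabla z_i$ changes by at most $CH/\|x_k\|$ along the step. Hence, in both models,

$$G_{k+1}=G_k+o(1),\qquad\xi_{k+1,i}=\xi_{k,i}+t_k\zeta_{k,i}-\Delta_k+o(1).\tag{5.3}$$

There is $\gamma_0>0$ such that $\pi^TG_j\pi\ge\gamma_0^2$ for $j=k,k+1$ and every probability vector $\pi$. This follows from separability in (L), and from Euler's identity $\nabla z_i(x)^Tx=Lz_i(x)$ in (H). In particular, $c\le\|v_j\|/\|x_j\|^{L-1}\le C$ for these $j$.

By (5.3) and $v_k^TD_k=1$,

$$\sum_iq_{k,i}\big(z_i(x_{k+1})-z_i(x_k)\big)=t_k+o(1).$$

The left side is at least $|q_k|\Delta_k-C$ by (4.5). With (4.4) and (4.6), this gives $|\Delta_k|\le C$ and $f_{k+1}\ge cf_k$.

The same identity and $f_{k+1}\le f_k$ show that the numbers

$$\ell(z_i(x_{k+1}))-\ell(z_i(x_k))-\ell'(z_i(x_k))\big(z_i(x_{k+1})-z_i(x_k)\big)$$

sum to at most $f_k(t_k+o(1))$. Since $0\le\ell''\le b_2f_k$ on the relevant interval, the $i$th number is at least $|\ell'(z_i(x_{k+1}))-\ell'(z_i(x_k))|^2/(2b_2f_k)$. Therefore

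$$\|y_k\|\le f_k\|x_k\|^{L-1}\big(C\sqrt{t_k}+o(1)\big).$$

Now (3.2), (4.1) and (4.2) yield

$$c\le\nu_k\le C,\qquad\omega_k\le C\sqrt{t_k}+o(1),\qquad\zeta_{k+1}=\nu_kG_{k+1}q_{k+1}+\omega_k\zeta_k+o(1),\tag{5.4}$$

and also (5.2).

*Step 2: a stationary limit.* We pass to an invariant measure, as in the proofs of semi-uniform ergodic theorems [23]. Suppose that no $l$ works. Then for every $l$ there is a window of $l$ admissible indices on which the product of the $\omega_k$ exceeds $1/2$ and all the errors above are at most $1/l$.

The states $(G_k,q_k,\xi_k,\zeta_k,t_k,\omega_k,\nu_k,\Delta_k)$ lie in a fixed compact metrizable space if we allow $\xi_{k,i}\in[0,\infty]$ and $\zeta_{k,i}\in[-\infty,\infty]$. Extend each window periodically, and take the uniform measure on its $l$ shifts. A weak subsequential limit is the law of a stationary process indexed by $\mathbb Z$.

The ends of the windows have vanishing weight. Thus almost every path is a coordinatewise limit of longer and longer pieces taken from inside the windows. In particular, $G_k=G$ is constant along each path. By upper semicontinuity,

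$$\mathbb E\log\omega_0\ge0.\tag{5.5}$$

So $\log\omega_0$ is integrable, and almost surely $\omega_k>0$ for all $k$. By (5.4), also $t_k>0$.

It follows from (5.4) that, for each $i$, either $\zeta_{k,i}$ is finite for all $k$, or it has the same infinite value for all $k$. In the second case, (5.3) and $\xi_{k,i}\ge0$ force $\xi_{k,i}=\infty$ for all $k$. In the first case, $\xi_{k,i}$ is finite for all $k$ or for none. Hence $J=\{i:\xi_{k,i}<\infty\}$ does not depend on $k$. This set is nonempty, $\zeta_k$ is finite on it, and $q_k$ is supported on it by (4.5).

*Step 3: contradiction.* The minimizer of $\pi^TG\pi$ over probability vectors supported on $J$ satisfies $(G\pi)_i\ge\gamma_0^2$ for $i\in J$. Let $\pi$ instead be the first rational probability vector, in a fixed enumeration, that is supported on $J$ and satisfies $(G\pi)_i>\gamma_0^2/2$ there. Then $S_k=\sum_{i\in J}\pi_i\zeta_{k,i}$ is finite and stationary, and

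$$S_{k+1}\ge\omega_kS_k+c.\tag{5.6}$$

By (5.3), (4.4) and (4.6),

$$0\le\sum_{i\in J}\pi_i\xi_{k,i}\le\sum_{i\in J}\pi_i\xi_{0,i}+C+\sum_{j=0}^{k-1}t_j\Big(S_j-\frac\delta{b_2}\Big).$$

Poincaré recurrence gives $\sum_{j\ge0}t_j=\infty$ almost surely. Hence some $S_j$ is positive, and by (5.6) so are all later ones. By stationarity, $S_0>0$ almost surely.

Thus $\log S_1-\log S_0>\log\omega_0$. Truncate both logarithms on the left to $[-M,M]$. The resulting difference has mean zero and is at least $\min\{0,\log\omega_0\}$. Letting $M\to\infty$, Fatou's lemma gives $\mathbb E(\log S_1-\log S_0)\le0$. Therefore $\mathbb E\log\omega_0<0$, contrary to (5.5). □

### 5.2. Convergence of the direction

The next proof is a variant of Novikoff's perceptron argument [20]. Model (L) is the case in which there is no $\theta$.

**Lemma 5.5.** *Consider a run of either class in model (O). Suppose that $f_k\to0$, that $\sup_k\Gamma_k\|D_k\|<\infty$ for the infinite horizon, and that the $h_i(\theta_k)$ converge to separable vectors with SVM direction $\bar u$. Then $a_k/\|a_k\|\to\bar u$.*

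*Proof.* Let $\gamma$ be the optimal margin of the limit vectors, and let $Y_k$ be the $a$-block of $X_k$. Then $Y_k-a_k$ and $Y_{k+1}-Y_k$ are bounded. Since $m_k\to\infty$, also $\|Y_k\|\to\infty$. By (4.8),

$$Y_{k+1}=Y_k+\epsilon_kp_k,\qquad\epsilon_k>0,\qquad p_k=\sum_i\frac{q_{k,i}}{|q_k|}h_i(\theta_k).$$

The $p_k$ are bounded and $\bar u^Tp_k\ge\gamma-o(1)$. Hence $\epsilon_k$ is bounded and $\sum\epsilon_k=\infty$. By (4.5), $p_k^TY_k\le m_k+C\le(\gamma+o(1))\|Y_k\|$. Consequently,

$$\|Y_{k+1}\|\le\|Y_k\|+(\gamma+o(1))\epsilon_k,\qquad\bar u^TY_{k+1}\ge\bar u^TY_k+(\gamma-o(1))\epsilon_k.$$

Summation gives $\bar u^TY_k/\|Y_k\|\to1$. □

In model (H) we regard the normalized iteration as a subgradient method for $m$, as in [21]. We analyze it with the Moreau envelope, following Davis and Drusvyatskiy [10]. Call $k$ *regular* if

$$m_k\ge\mu\|x_k\|^L,\qquad\|x_k\|\ge R,\qquad\Gamma_k\|D_k\|\le H'\|x_k\|^{1-L}.$$

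**Lemma 5.6.** *In model (H), fix $\mu,H'>0$. For all sufficiently large $R$, the following hold for every run with $\beta_k\ge0$.*

(i) *Suppose that $k_0,\dots,K-1$ are regular for a horizon at least $K$, that $m_{k_0}\ge3\mu\|x_{k_0}\|^L$, and that $\|x_{k_0}\|\ge2R$. Then $m_K\ge\mu\|x_K\|^L$ and $\|x_K\|\ge R$.*

(ii) *Suppose that all large $k$ are regular for the infinite horizon and that $\|x_k\|\to\infty$. Then $x_k/\|x_k\|$ converges to the direction of a KKT point of (P).*

*Proof.* Let $B$ be the closed unit ball, and let $M$ be a Lipschitz constant of $m$ on $B$. Choose $\rho\ge M^2/(4\mu)$ larger than the Lipschitz constants of the $\nabla z_i$ on $2B$. Define

$$e(w)=\max_{u\in B}\{m(u)-\rho\|u-w\|^2\}.$$

The maximand is strongly concave, so it has a unique maximizer $\hat w$. The function $e$ is semialgebraic and $C^1$, with $\nabla e(w)=2\rho(\hat w-w)$. Also $m\le e\le m+\mu$ on $B$.

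Let $k-1$ and $k$ be regular. Put $w_k=X_k/\|X_k\|$, $T_k=\|X_k\|^L$ and $\tilde x=x_k/\|X_k\|$, so that $\|\tilde x-w_k\|\le C/T_k$. By (4.8),

$$X_{k+1}=\|X_k\|(w_k+\epsilon_kp_k),\qquad\epsilon_k>0,\qquad p_k=\sum_i\frac{q_{k,i}}{|q_k|}\nabla z_i(\tilde x).$$

Euler's identity gives $p_k^Tw_k\ge L\mu/2$, and regularity gives $\epsilon_k\|p_k\|\le C/T_k$. Hence

$$\epsilon_k\le C/T_k,\qquad c\epsilon_k\le\log(T_{k+1}/T_k)\le C\epsilon_k,\tag{5.7}$$

and $w_{k+1}$ is the projection of $w_k+\epsilon_kp_k$ onto $B$.

For $u\in B$, Taylor's inequality at $\tilde x$ and (4.5) give

$$m(u)\le\sum_i\frac{q_{k,i}}{|q_k|}z_i(u)\le m(w_k)+p_k^T(u-w_k)+\frac\rho2\|u-w_k\|^2+\frac C{T_k}.$$

Since the projection is nonexpansive,

$$\|w_{k+1}-u\|^2\le(1+\rho\epsilon_k)\|w_k-u\|^2+2\epsilon_k\big(m(w_k)-m(u)\big)+C\epsilon_k/T_k.\tag{5.8}$$

Take $u=\hat w_k$, for which $m(u)-m(w_k)\ge\rho\|u-w_k\|^2$. Using $e(w_{k+1})\ge m(u)-\rho\|w_{k+1}-u\|^2$, we find

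$$e(w_{k+1})\ge e(w_k)+\tfrac14\epsilon_k\|\nabla e(w_k)\|^2-C\epsilon_k/T_k.$$

By (5.7), $\epsilon_k/T_k\le C(1/T_k-1/T_{k+1})$. Thus, for a large constant $C_2$, the numbers $E_k=e(w_k)-C_2/T_k$ satisfy

$$E_{k+1}-E_k\ge c\epsilon_k\big(\|\nabla e(w_k)\|^2+1/T_k\big).\tag{5.9}$$

(i) Both $T_k$ and $E_k$ are nondecreasing for $k_0+1\le k\le K$. Moreover, $X_{k_0+1}$ is within $H'$ of $x_{k_0}$, and $X_K$ is within $H'$ of $x_K$. Hence $\|x_K\|\ge2R-2H'\ge R$ and

$$m_K/\|x_K\|^L\ge e(w_K)-\mu-C/R\ge2\mu-C/R\ge\mu.$$

(ii) By (5.9), $e(w_k)$ converges to some $e_\infty$. Let $I_j=\{k:2^j\le T_k<2^{j+1}\}$. For large $j$, these are consecutive blocks of indices, and $c\le\sum_{k\in I_j}\epsilon_k\le C$ by (5.7). Choose $k_j\in I_j$ minimizing $\|\nabla e(w_k)\|$, and set

$$\eta_j=\big(\|\nabla e(w_{k_j})\|^2+2^{-j}\big)^{1/2},\qquad U_j=e_\infty-E_{\min I_j}>0.$$

Then

$$U_j-U_{j+1}\ge c\eta_j^2,\qquad U_{j+1}\le|e_\infty-e(w_{k_j})|+C2^{-j}.$$

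By the Łojasiewicz inequality [4] and compactness, there is $\vartheta\in[1/2,1)$ such that $|e(w)-e_\infty|^\vartheta\le C\|\nabla e(w)\|$ whenever $w\in B$ and $e(w)$ is close to $e_\infty$. Therefore $U_{j+1}^\vartheta\le C\eta_j$. The standard concavity argument [2] now gives

$$C\big(U_{j+1}^{1-\vartheta}-U_{j+2}^{1-\vartheta}\big)\ge\eta_{j+1}^2/\eta_j\ge2\eta_{j+1}-\eta_j.$$

Hence $\sum\eta_j<\infty$.

Next take $u=\hat w_{k_j}$ in (5.8). By the definition of $u$,

$$m(w_k)-m(u)\le\rho\|w_k-w_{k_j}\|^2\le2\rho\|w_k-u\|^2+C\eta_j^2.$$

For $k\ge k_j$, this yields

$$\|w_{k+1}-u\|^2\le(1+5\rho\epsilon_k)\|w_k-u\|^2+C\epsilon_k\eta_j^2.$$

Gronwall's inequality gives $\|w_k-w_{k_j}\|\le C\eta_j$ for $k_j\le k\le k_{j+1}$. Thus $w_k$, and with it $x_k/\|x_k\|$, converges to a unit vector $w_*$ with $\nabla e(w_*)=0$ and $m(w_*)\ge\mu$.

So $w_*$ maximizes $m(u)-\rho\|u-w_*\|^2$ on $B$. By first-order optimality, some convex combination of the $\nabla z_i(w_*)$ with $z_i(w_*)=m(w_*)$ is a multiple of $w_*$. By Euler's identity, the factor is $Lm(w_*)>0$. These are the KKT conditions of (P) at $w_*/m(w_*)^{1/L}$. □

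### 5.3. Main results

We say that the loss *converges linearly* if $\sup_kf_{k+1}/f_k<1$. The rate may depend on the run.

**Theorem 5.1.** *In model (L), under Assumption 1, the loss converges linearly and $x_k/\|x_k\|\to\bar u$ for every run of class A or class B.*

*Proof.* In class A, apply the last assertion of Lemma 5.1 with $V_k=\bar u$, together with (4.9). In class B, Lemma 5.4 gives $\omega_k\cdots\omega_{j-1}\le C2^{-(j-k)/l}$, and we use (5.2) and $t_k\le1/\delta$. In both cases $D_k$ and $\Gamma_k$ are bounded. By (4.7), $t_k\ge c$, so the loss converges linearly by (4.4). Lemma 5.5 gives the direction. □

The limit does not depend on the line search. It is also unchanged by replicating samples, the balancing procedure used in [19].

**Theorem 5.2.** *In model (O) or (H), under Assumption 1, every class A run with $f(x_0)<\ell(0)$ satisfies $f_k\to0$. In model (O), if moreover the $h_i(\theta_k)$ converge to separable vectors, then $a_k/\|a_k\|$ converges to their SVM direction.*

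*Proof.* Let $z^\circ>0$ solve $\ell(z^\circ)=f_0$. Since $\ell(m_k)\le f_k$,

$$m_k\ge z^\circ+(\varphi_k-1)/b_2\ge c\varphi_k.\tag{5.10}$$

Take $V_k=x_k$ in (H). In (O), take $V_k=(a_k,0)$ and $L=1$. Then

$$v_k^TV_k=L\sum_iq_{k,i}z_i(x_k)\ge c\varphi_k,\qquad(V_{k+1}-V_k)^Ts_k\ge0.$$

Lemma 5.1 gives, for large $k$,

$$\|D_k\|\le C(1+\|x_k\|)/\varphi_k.\tag{5.11}$$

If $\varphi_k$ were bounded, then $\sum t_k<\infty$ by (4.4). By (5.11), both $x_k$ and $D_k$ would be bounded. Then (4.7) would give $t_k\ge c$, a contradiction. Hence $f_k\to0$.

For the second claim, the constant vectors $V_k=(\bar u,0)$ satisfy $v_k^TV_k\ge b_1\gamma/2$ for large $k$. The last assertion of Lemma 5.1 shows that $D_k$ is bounded. Now apply (4.9) and Lemma 5.5. □

**Theorem 5.3.** *In model (H), under Assumption 1, consider a run of one of the following two kinds.*

(i) *The run is of class A and $f(x_0)<\ell(0)$.*

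(ii) *The run is of class B, $d_0=-g_0$, $m(x_0)\ge3\mu\|x_0\|^L$ and $\|x_0\|\ge R_0$. Here $\mu>0$ is arbitrary, and $R_0$ is a sufficiently large number depending only on $\mu,A,\delta,\sigma$, the functions $z_i$ and the loss.*

*Then the loss converges linearly, and $x_k/\|x_k\|$ converges to the direction of a KKT point of (P). In particular, the normalized margin has a positive limit.*

*Proof.* (i) By Theorem 5.2, $\varphi_k\to\infty$ and $\|x_k\|\to\infty$. We first prove that

$$\limsup_{k\to\infty}m_k/\|x_k\|^L>0.\tag{5.12}$$

Suppose not. Given $\varepsilon>0$, the field $V$ of Lemma 5.3 is then defined at $x_k$ for all large $k$. By (4.5) and (5.10),

$$v_k^TV(x_k)\ge\sum_iq_{k,i}(m_k-\xi_{k,i})\ge b_1m_k-nb_2/b_1\ge c_0\varphi_k$$

for large $k$, where $c_0$ does not depend on $\varepsilon$. Since $\varphi_k\to\infty$, Lemma 5.1 applies whatever the Lipschitz constant of $V$ may be. As $\varphi_k\sqrt{f_k}\to0$, it gives

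$$\|D_k\|\le\frac{3A\varepsilon}{c_0}\frac{\|x_k\|}{\varphi_k}$$

for large $k$. By (4.4), $\delta t_k/\varphi_k\le2\log(\varphi_{k+1}/\varphi_k)$. Hence

$$\log\frac{\|x_{k+1}\|}{\|x_k\|}\le\frac{6A\varepsilon}{c_0\delta}\log\frac{\varphi_{k+1}}{\varphi_k}.$$

Choosing $\varepsilon=c_0\delta/(6AL)$ and summing, we get $\|x_k\|^L\le C\varphi_k\le Cm_k$. This contradiction proves (5.12).

Fix $\mu>0$ with $3\mu$ below the upper limit in (5.12). By (4.6), $m_k\le C\varphi_k$. So (5.11) provides an $H$ such that, for large $k$,

$$m_k\ge\mu\|x_k\|^L\quad\Longrightarrow\quad\|D_k\|\le H\|x_k\|^{1-L}.\tag{5.13}$$

Put $H'=AH/\delta$, take $R$ from Lemma 5.6, and choose a large $k_0$ with $m_{k_0}\ge3\mu\|x_{k_0}\|^L$. By (4.9), (5.13) and Lemma 5.6(i), induction shows that every $k\ge k_0$ is regular.

For these $k$, (4.7) applies with $M_1^2+M_2\le C\|x_k\|^{2L-2}$ and gives $t_k\ge c$. The loss therefore converges linearly. Lemma 5.6(ii) gives convergence of the direction.

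(ii) For large $R_0$ we have $f_0<\ell(0)$, so we may take $z_*=0$. Since $D_0=v_0/\|v_0\|^2$, Euler's identity gives $\|x_0\|^{L-1}\|D_0\|\le1/(Lb_1\mu)$.

Suppose that $0,\dots,K-1$ are admissible. By Lemma 5.4, products of consecutive $\omega_k$ in this range decay geometrically. Hence

$$\|x_K\|^{L-1}\|D_K\|\le H_0,\qquad\Gamma_k\le H_0\quad(k<K),$$

where $\Gamma_k$ has horizon $K$, and $H_0\ge1/(Lb_1\mu)$ depends on neither $H$ nor $K$.

Choose $H=H_0$ and $H'=H_0^2$. Then take $R$ large enough for Lemmas 5.4 and 5.6, and $R_0\ge2R$. The indices $0,\dots,K-1$ are regular, so Lemma 5.6(i) shows that $K$ is admissible. Since $0$ is admissible, all indices are.

Letting $K\to\infty$ shows that all indices are regular for the infinite horizon. As in (i), (4.7) gives linear convergence of the loss. Hence $\|x_k\|\to\infty$, and Lemma 5.6(ii) applies. □

## 6. Comparison with the Hestenes–Stiefel method

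The HS method is the baseline in the classification experiments of [19]. Its parameter can be negative, and the conclusion of Theorem 5.1 can fail for it by an arbitrarily large factor.

**Theorem 6.1.** *Fix $0<\delta<\sigma<1$. In model (L), take $\ell(z)=e^{-z}$, $h_1=(1,0)$, $h_2=(\kappa,1)$ and $x_0=0$. Use the shortest strong Wolfe step at every iteration. If $\kappa$ is sufficiently large, then every HS direction is a descent direction, $f_k\to0$, and*

$$\frac{x_k}{\|x_k\|}\longrightarrow\frac{(1,\,1-\kappa)}{\sqrt{1+(\kappa-1)^2}}.$$

*This direction has margin $(1+(\kappa-1)^2)^{-1/2}$. With the same data, starting point and step rule, the unmodified hDL$^+$ method converges in direction to $\bar u=(1,0)$, which has margin $1$.*

*Proof.* Since $f$ is strictly convex and bounded below, and $\delta<\sigma$, the shortest strong Wolfe step is the unique step with $r_k=\sigma$. The claim for hDL$^+$ follows from Proposition 4.1(ii) and Theorem 5.1.

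For HS, let $(i,j)=(2,1)$ when $k$ is even and $(i,j)=(1,2)$ when $k$ is odd. Write $w_l=e^{-z_l(x_k)}$ and

$$u_k=\frac{h_j^Td_k}{h_i^Td_k},\qquad u_k'=\frac{w_j}{w_i}u_k,\qquad S=h_i^Ts_k.$$

Initially $u_0=u_0'=(\kappa+1)/(\kappa^2+\kappa+1)<1/\kappa$. The equation $r_k=\sigma$ reads

$$e^{-S}+u_k'e^{-u_kS}=\sigma(1+u_k').$$

Near the origin it defines $S$ as a smooth function of $(u_k,u_k')$, with value $S_*=\log(1/\sigma)$ at the origin.

As long as the directions are descent directions, the HS identity $d_{k+1}^Ty_k=0$ gives

$$u_{k+1}=-u_k'\,\frac{1-e^{-u_kS}}{u_k(1-e^{-S})},\qquad u_{k+1}'=-u_k\,\frac{e^{u_kS}-1}{u_k(e^S-1)}.$$

This recursion does not involve $\kappa$. The two fractions extend continuously to the origin, where their product is

$$\Big(\frac{S_*}{2\sinh(S_*/2)}\Big)^2<1.$$

Hence there is $\vartheta<1$, independent of large $\kappa$, such that the orbit stays within $O(1/\kappa)$ of the origin and

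$$|u_{k+2}|\le\vartheta|u_k|,\qquad|u_{k+2}'|\le\vartheta|u_k'|.\tag{6.1}$$

We verify descent by induction. The vector $g_{k+1}-\sigma g_k$ is orthogonal to $d_k$, so (3.2) gives

$$(1-\sigma)P_{k+1}=g_{k+1}^T(g_{k+1}-\sigma g_k)=w_j\big(e^{-u_kS}-\sigma\big)(-g_{k+1})^T(h_j-u_kh_i).$$

The scalar factor is positive, and $-g_{k+1}$ is a positive combination of $h_1$ and $h_2$. There are three cases.

- For odd $k$, the vector $h_2-u_kh_1$ has positive inner product with both samples.
- For even $k\ge2$, the same holds for $h_1-u_kh_2$, because $|u_k|\le\vartheta/\kappa<\kappa/(\kappa^2+1)$.
- For $k=0$, the middle expression equals $\|g_1\|^2-(g_1^Tg_0)^2/\|g_0\|^2$. It is positive because $u_0\ne1$, so that $g_1$ is not parallel to $g_0$.

By (6.1), the errors $S-S_*$ and $u_kS$ are summable over $k$. Thus $z_1(x_k)$ and $z_2(x_k)$ both equal $kS_*/2+O(1)$. It follows that $f_k\to0$ and $x_k=\tfrac12kS_*(1,1-\kappa)+O(1)$. □

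## 7. Conclusions

We have identified the implicit bias of two classes of CG methods under arbitrary Wolfe steps. On smooth semialgebraic homogeneous networks, one iterate with loss below $\ell(0)$ is enough for a class A method to converge linearly in loss and in direction to a KKT point of the margin problem. The truncated hDL$^+$ method has the same behavior from well-separated starting points, and for linear classifiers on separable data it finds the SVM direction. The HS method can lose almost the entire margin, so the choice of CG formula affects the final classifier as well as the speed of training.

For nonlinear networks we do not prove that the separation threshold is reached, and the limiting KKT point need not be a global optimum. For sigmoid hidden layers, identifying the output direction requires the features to converge. The results concern training margins, and they do not by themselves explain the accuracies reported in [19]. Nonsmooth activations, multiclass losses, and the untruncated hDL$^+$ method with steps for which $r_k<0$ remain open.
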